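# The Sharp Consistency Threshold of Bottom-Up Segmentation based on Bias-Variance Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dividing a noisy sequence into segments of constant mean is a basic task in data analysis. One of the oldest approaches is *bottom-up segmentation*, which starts from single observations and repeatedly merges the two adjacent segments whose union increases the squared error least.

The algorithm is widely used, but its consistency has remained an open problem. The available guarantees concern modified algorithms, which are forced to merge many pairs at once.

In this paper, we settle the problem for Gaussian noise through a bias-variance analysis of the merges. Consider $n$ observations with noise variance $\sigma^2$ and $K$ changes of size $\kappa$ at spacing $\Delta$. The unmodified algorithm is consistent when $\kappa^2\Delta/\sigma^2$ grows faster than $\log n\cdot\log K/\log\log K$, where the second factor is read as a constant for bounded $K$. We show that this threshold and the associated localization rate are sharp, whatever stopping rule is used. Finally, we prove a risk bound that needs no assumption on sizes or spacings.

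## 1 Introduction

Change point detection is used to find regimes in climate records, copy number variations in genomes and zones in sediment cores. Many practitioners use bottom-up segmentation (Keogh et al., 2001), which is the method of Ward (1963) restricted to adjacent groups and is known in stratigraphy as CONISS (Grimm, 1987). It runs in time $O(n\log n)$ and returns nested segmentations of all sizes.

Its statistical behaviour is not understood. The review of Truong et al. (2020) records that no convergence analysis is available. The difficulty is that the early merges are driven by noise and are never undone. A segment can grow across a true change in many small steps, none of which looks harmful.

Our starting point is the analysis of feature aggregation by Bonetti et al. (2023). They compute the bias added and the variance removed when two features are replaced by their average, and they aggregate when the former is below a threshold. Bottom-up segmentation iterates such a test on the indicators of adjacent segments. The bias formula then shows that a large segment which has crossed a change can absorb only short neighbours. A large error therefore requires many short segments to be absorbed in their spatial order. We show that, over $j$ consecutive stretches, this has probability $j^{-\Theta(j)}$.

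This estimate determines the price of greediness. The worst of $K$ changes suffers about $\log K/\log\log K$ such steps, and each adds a bias of order $\sigma^2\log n$. To our knowledge, this gives the first consistency theorem for the algorithm and the first proof that it is suboptimal when $K\to\infty$.

**Outline:** Section 2 defines the problem and reviews earlier work. Section 3 describes the approach, and Section 4 analyses one merge. Section 5 passes to chains of merges and states the main results. Section 6 concludes. Appendix A studies the algorithm on noise, and Appendices B, C and D contain the remaining proofs.

## 2 Preliminaries

This section fixes the model (Section 2.1) and places it among the related works (Section 2.2).

### 2.1 Notation and Assumptions

We observe $y_i=f_i+\xi_i$ for $i=1,\dots,n$, with independent $\xi_i\sim\mathcal N(0,1)$. A general variance is handled by rescaling. Intervals are sets of consecutive integers, and *boundary* $i$ lies between points $i$ and $i+1$.

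The mean $f$ changes at the boundaries $\tau_1<\dots<\tau_K$. With $\tau_0=0$ and $\tau_{K+1}=n$, the intervals $(\tau_k,\tau_{k+1}]$ are its *plateaus*. We put

$$\kappa_k=|f_{\tau_k+1}-f_{\tau_k}|,\qquad \Delta_k=\min(\tau_k-\tau_{k-1},\,\tau_{k+1}-\tau_k),\qquad \psi(x)=\frac{\log(16x)}{\log\log(16x)}.$$

The average of a vector $v$ on an interval $A$ is $\bar v_A$. For adjacent intervals $A,B$, define

$$D_v(A,B)=\sqrt{\frac{|A||B|}{|A|+|B|}}\;|\bar v_A-\bar v_B|.$$

Writing $Z_A=\sqrt{|A|}\,\bar\xi_A$, we have

$$D_\xi(A,B)=\frac{\big|\sqrt{|B|}\,Z_A-\sqrt{|A|}\,Z_B\big|}{\sqrt{|A|+|B|}}\le\sqrt{Z_A^2+Z_B^2}.\tag{1}$$

We call $|Z_A|$ and $D_\xi(A,B)$ *statistics*, with supports $A$ and $A\cup B$. Each has the form $|\langle u,\xi\rangle|$ for a unit vector $u$, so it exceeds $x$ with probability at most $e^{-x^2/2}$. An interval of $N$ points supports at most $N^3$ statistics.

> **Algorithm 1: Bottom-up segmentation with threshold $\theta$**
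> 1. Start from the partition into singletons.
> 2. Find the adjacent pair $A,B$ with the smallest $D_y(A,B)$.
> 3. If $D_y(A,B)\le\theta$, merge the pair and return to step 2. Otherwise, or if one segment remains, stop.

The *run* is the sequence of partitions obtained with $\theta=\infty$. These partitions are its *stages*, and their members are *segments*. A boundary is *live* at a stage if it separates two segments $A,B$, and its *cost* is then $D_y(A,B)$. Ties have probability zero. When a boundary is erased at cost $x$, every live boundary costs at least $x$. Successive merge costs need not increase.

### 2.2 Existing methods

#### 2.2.1 Penalized and top-down methods

Penalized least squares and suitable versions of binary segmentation succeed when $\min_k\kappa_k^2\cdot\min_k\Delta_k$ is of order slightly above $\log n$ (Wang et al., 2020). Verzelen et al. (2023) identify the optimal detection condition, $\kappa_k^2\Delta_k\gtrsim\log(n/\Delta_k)$, and the optimal localization rates. These results are our benchmark.

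#### 2.2.2 Agglomerative methods

The closest work is Fryzlewicz (2018), whose *tail-greedy* algorithm merges a fixed proportion of the segments in each pass. Its tree has depth $O(\log n)$ by construction, so each change affects only $O(\log n)$ merges. This yields a squared error $O((K+1)\log^2 n)$, and consistency after post-processing. Acharya et al. (2016) also merge in batches. Algorithm 1 has no such depth bound.

Deterministic analyses exist for unconstrained greedy merging, both for $k$-means (Großwendt et al., 2019) and for channel quantization (Kartowsky and Tal, 2017). They bound an objective value and do not locate changes in noise.

## 3 Proposed Methodology

This section describes the route to the main results. For a partition $\mathcal P$, let $\hat f$ equal $\bar y_A$ on each $A\in\mathcal P$, and let $\beta(A)=\sum_{i\in A}(f_i-\bar f_A)^2$. Then

$$\|\hat f-f\|^2=\underbrace{\sum_{A\in\mathcal P}\beta(A)}_{\text{bias}}+\underbrace{\sum_{A\in\mathcal P}Z_A^2}_{\text{variance term}}.\tag{2}$$

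We first bound the bias added by one accepted merge. To control its accumulation, we assign to each stretch of noise a *resistance*, which depends on that stretch alone. We prove that stretches are cleared in increasing order of resistance, up to a negligible error. Disjoint stretches have independent resistances, so they are rarely cleared from left to right.

The fact that a prescribed order of $j$ independent priorities has probability $1/j!$ is a standard tool for random greedy algorithms (e.g., Nguyen and Onak, 2008). Here the costs change after every merge, and the main task is to construct such priorities.

## 4 Two-segment Analysis

This section computes the effect of one merge (Section 4.1) and converts the empirical test into a bound on the true bias (Section 4.2).

### 4.1 Bias and Variance

**Lemma 1.** *Merging adjacent members $A,B$ of a fixed partition decreases the expected variance term by $1$ and increases the bias by*

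$$\beta(A\cup B)-\beta(A)-\beta(B)=D_f(A,B)^2\ge\tfrac12\min(|A|,|B|)\,(\bar f_A-\bar f_B)^2.$$

*Proof.* Each $Z_A^2$ has mean $1$. The bias increases by $|A|(\bar f_A-\bar f_{A\cup B})^2+|B|(\bar f_B-\bar f_{A\cup B})^2$, which equals $D_f(A,B)^2$. ∎

**Remark 1.** Up to the normalization $1/n$, this classical identity is the bivariate comparison of Bonetti et al. (2023) for two orthogonal features, the indicators of $A$ and $B$.

### 4.2 Merging Threshold

Let $\theta_0=3\sqrt{\log n}$, and let $\mathcal E$ be the event that every statistic is at most $\theta_0$.

**Lemma 2.** *We have $\mathbb P(\mathcal E)\ge1-1/n$. On $\mathcal E$, every merge of Algorithm 1 with threshold $\theta_0$ adds bias at most $36\log n$, and the output has at most three boundaries in each $(\tau_k,\tau_{k+1}]$.*

*Proof.* A union bound gives $\mathbb P(\mathcal E^c)\le n^3n^{-9/2}$. On $\mathcal E$ we have $|D_y-D_f|\le\theta_0$, so an accepted merge has $D_f\le2\theta_0$. Two adjacent segments inside one plateau have cost at most $\theta_0$, so they cannot both be in the output. Hence a plateau has at most two live boundaries in its interior. ∎

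## 5 Generalization: chains of merges and $K$ change points

Section 4 controls each merge separately. We now bound the length of a chain of merges (Section 5.1) and derive consistency (Section 5.2), its sharpness (Section 5.3) and a risk bound (Section 5.4). All constants are absolute, and $n$ is larger than an absolute constant.

### 5.1 Chains of merges

An interval $W$ is *swept from the left with mesh $\ell$* if there are consecutive segments $J_1,\dots,J_m$, called *teeth*, and segments $Q_1\subset\dots\subset Q_m$ such that:

- the teeth cover $W$, each has at most $\ell$ points, and $f$ has a constant value $f_W$ on their union;
- the run merges $Q_r$ with its right neighbour $J_r$ for every $r$, and $|Q_1|\ge\ell$;
- for one choice of sign and some $\delta\ge\sqrt{(\log n)/\ell}$, every segment $Q$ with $Q_1\subseteq Q\subseteq Q_m$ satisfies $\pm(\bar y_Q-f_W)\in[\delta,25\delta]$.

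The interval is *swept* if this or its mirror image holds.

**Proposition 1.** *There are $c_0,j_0>0$ with the following property. For integers $\ell\ge1$ and $j_0\le j\le\log^2n$, a fixed interval with at least $10j\ell$ points is swept with mesh $\ell$ with probability at most $j^{-c_0j}$.*

*Proof.* A sweep forces the resistances of consecutive blocks to be almost increasing. The details are in Appendix B. ∎

### 5.2 Consistency threshold

**Theorem 2.** *There is a constant $C$ with the following property. Let $K\ge1$, $\alpha\in[1/n,1]$ and $E=C\,\psi(K/\alpha)\log n$. Suppose that $\min_k\kappa_k^2\Delta_k\ge1000E$. Then, with probability at least $1-2\alpha$, the boundaries $\hat\tau_1<\dots<\hat\tau_K$ of the stage with $K+1$ segments satisfy*

$$|\hat\tau_k-\tau_k|\le E/\kappa_k^2\qquad\text{for all }k.$$

*Moreover, Algorithm 1 returns this stage for every threshold with $E\le\theta^2\le\frac19\min_k\kappa_k^2\Delta_k$.*

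*Proof.* By Lemmas 1 and 2, a segment reaching far on both sides of a change must have swept one of two fixed intervals. Proposition 1 excludes this. The full argument is in Appendix C.1. ∎

**Remark 2.** No post-processing is needed. If $K$ is unknown, one can take $\theta^2$ to be a large multiple of $\log^2n/\log\log n$, provided that $\min_k\kappa_k^2\Delta_k\ge1000\,\theta^2$.

### 5.3 Sharpness

**Theorem 3.** *There are $c,K_0>0$ with the following property. Let $\ell\ge n^{1/4}$ be an integer. Let $f$ take the values $0$ and $\kappa$, with $K\ge K_0$ changes and all $\Delta_k\ge10\ell$. Suppose that*

$$\kappa^2\ell\le c\,\psi(K)\log n.$$

*Then, with probability at least $1-e^{-\sqrt K}-1/n$, at every stage the live boundaries are at Hausdorff distance at least $\ell/2$ from $\{\tau_1,\dots,\tau_K\}$.*

*Proof.* Around at least one change, the resistances are ordered so that a single segment advances across it. The details are in Appendix D. ∎

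**Remark 3.** Consider two-valued signals with $K\ge K_0$ and $\Delta=\min_k\Delta_k\ge n^{1/3}$. Some stopping rule has Hausdorff error $o_{\mathbb P}(\Delta)$ **if and only if**

$$\frac{\kappa^2\Delta}{\psi(K)\log n}\to\infty.$$

Sufficiency is Theorem 2 with $\alpha\to0$ slowly, since $\psi(K/\alpha)\le\psi(K)+\psi(1/\alpha)$. If the ratio stays below $M$ along a subsequence, apply Theorem 3 with $\ell=\lfloor\min(1/10,\,c/M)\Delta\rfloor$.

**Remark 4.** Taking equality in the hypothesis of Theorem 3 shows that the localization rate $\psi(K)\log n/\kappa^2$ is also sharp. For bounded $K$ and $\Delta\le n^{1-\gamma}$, with $\gamma>0$ fixed, the signal strength required by Theorem 2 has the optimal order. For polynomially many changes, the algorithm loses a factor $\log n/\log\log n$.

### 5.4 Signals with arbitrary spacing

**Theorem 4.** *There is a constant $C$ such that, for every $f$ with $K$ changes, Algorithm 1 with threshold $\theta_0$ satisfies, with probability at least $1-2/n$,*

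$$\|\hat f-f\|^2\le C\,(K+1)\,\frac{\log^2n}{\log\log n}.$$

*Proof.* The biased merges form $O(K)$ chains, and Proposition 1 bounds the bias of each. See Appendix C.2. ∎

**Remark 5.** This is smaller by a factor $\log\log n$ than the bound of Fryzlewicz (2018) for the tail-greedy modification. We do not claim that Theorem 4 is sharp.

## 6 Conclusion and Future Work

Bottom-up segmentation is consistent without modification, and its threshold is of order $\log n\cdot\log K/\log\log K$. The first factor is the bias allowed in one merge. The second counts the merges that can accumulate at the worst change.

The main limitations are the Gaussian assumption and the constants, which are far too large to guide tuning. The results concern rates, and we report no experiments. It remains open whether Theorem 4 holds with $(K+1)\log n$. Another direction is region merging on spatial grids, where a growing region can pass around an obstacle.

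## Appendix A The algorithm on noise

This appendix constructs the resistances. Let $\ell$ be a large integer, with $o(1)$ referring to $\ell\to\infty$, and put

$$s=\ell^{1/10000},\quad h=s^4,\quad H=s^{200},\quad \epsilon=s^{-80},\quad z=\sqrt{2\log(\ell/s)},\quad \bar z=3\sqrt{\log\ell}.$$

Thus $e^{-z^2/2}=s/\ell$ and $e^{\bar z}=s^{o(1)}$.

### A.1 Regular blocks

A *block* is an interval of $10\ell$ points, with positions counted from its left end. In this subsection all intervals lie in one block.

An interval is *long* if it has at least $H$ points. A *spike* is a point $g$ with $\xi_g\ge z+1$, an event of probability $\varrho=s^{1+o(1)}/\ell$. A boundary is *hot* if $D_\xi(A,B)\ge z$ for some intervals $A,B$ meeting there. The block is *regular* if:

- **(R1)** Every statistic is at most $\bar z$.
- **(R2)** Adjacent long intervals have $D_\xi\le0.995z$. Any two hot boundaries are at distance at most $h$ or at least $H$.
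- **(R3)** If $i$ is hot, any two statistics with different supports in $(i,i+h]$ differ by more than $2\epsilon$.
- **(R4)** Any $\ell$ consecutive points contain a spike. For each spike $g$, every interval $A\subset[g-s^{250},g+s^{250}]$ avoiding $g$ has $|Z_A|\le z/4$.

The next lemma uses the usual dyadic rounding for scan statistics (cf. Arias-Castro et al., 2005).

**Lemma 3.** *Fix $N$ consecutive boundaries, $m\ge1$ and $2\le x\le\bar z$. The probability that (R1) holds and that $Z_A^2+Z_B^2\ge x^2$ for some $A,B$ of length at least $m$ meeting at one of these boundaries is at most $s^{o(1)}(1+N/m)e^{-x^2/2}$.*

*Proof.* If $2^a\le|A|<2^{a+1}$, shrink $A$ to the largest interval $A'$ whose ends are multiples of $\lceil2^a/\log^2\ell\rceil$. By (R1),

$$|Z_A|\le|Z_{A'}|+2\bar z/\log\ell\le|Z_{A'}|+1.$$

Shrink $B$ in the same way. For each pair of dyadic sizes, the two inner ends jointly take $O((1+N/m)\log^2\ell)$ values, and each outer end then takes $O(\log^2\ell)$ values. Finally, $Z_{A'}^2+Z_{B'}^2$ is $\chi^2_2$, so it exceeds $(x-2)^2$ with probability $e^{-(x-2)^2/2}\le s^{o(1)}e^{-x^2/2}$. ∎

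**Lemma 4.** *A block is regular with probability at least $1-s^{-1/2}$.*

*Proof.* (R1) fails with probability $O(\ell^{-3/2})$. The two parts of (R4) fail with probability at most $10\ell e^{-\varrho\ell}$ and $O(\ell\varrho\,s^{500}e^{-z^2/32})\le s^{-100}$. By Lemma 3, the first part of (R2) fails with probability at most $\ell^{-0.009}$.

Lemma 3 with $m=s^2$ shows that, outside probability $s^{-1+o(1)}$, every pair with $D_\xi(A,B)\ge z$ has a member, say $A$, shorter than $s^2$. If $|B|>h/2$, then (1) and (R1) give $|Z_A|\ge z-1$. So if $i$ is hot, the following event $\mathcal L_i$ occurs: some statistic supported in $(i-h/2,i+h/2]$ is at least $z-1$.

We have $\mathbb P(\mathcal L_i)\le s^{13+o(1)}/\ell$, and these events are independent at distances above $h$. The second part of (R2) therefore fails with additional probability at most $10\ell H\,s^{27}/\ell^2$.

For (R3), let $u,u'$ be the unit vectors of two statistics as stated. Their nonzero coordinates have modulus at least $1/h$, so $\|u\pm u'\|\ge1/h$. A violation puts $\xi$ in one of the slabs $S=\{|\langle u\pm u',\xi\rangle|\le2\epsilon\}$, each of probability at most $2\epsilon h$.

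The inequality of Khatri (1967) and Šidák (1967) states that $\mathbb P(\mathcal C\cap S)\ge\mathbb P(\mathcal C)\mathbb P(S)$ for a symmetric convex set $\mathcal C$ and a symmetric slab $S$, under a centred Gaussian law. With $\mathcal C=\mathcal L_i^c$, it gives $\mathbb P(\mathcal L_i\cap S)\le\mathbb P(\mathcal L_i)\mathbb P(S)$. Summing over $i,u,u'$ and the sign gives $s^{13+o(1)}h^7\epsilon=s^{-39+o(1)}$. ∎

In a regular block, let $A$ be adjacent to a spike, and let $B$ be adjacent to $A$ on the other side. Then

$$|\bar\xi_A|\le z/4,\qquad\text{and}\qquad D_\xi(A,B)\le0.4z\ \text{ if }|A|<s^{240}.\tag{3}$$

The first bound follows from (R4) or (R1), according to the length of $A$. For the second, (1) gives $\sqrt2\,z/4$ if $|A|+|B|\le s^{250}$, and $z/4+s^{-5}\bar z$ otherwise.

### A.2 Resistance

If $g<g'$ are consecutive spikes, we call $(g,g']$ a *unit* and $(g,g')$ its *cell*. The boundaries of the unit are $g+1,\dots,g'$.

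Run the algorithm on the noise of the cell alone. Let $\Pi$ be the first stage at which every live boundary costs at least $z$. An *obstacle* is a maximal sequence of consecutive members of $\Pi$, each of length at most $h$.

On each obstacle we run an *ideal process*. Inner boundaries have cost $D_\xi$. Each of the two outer boundaries has cost $|Z_J|$, where $J$ is the end segment next to it, and erasing it deletes $J$. The process erases a cheapest boundary until nothing remains.

The *resistance* $R$ of the unit is the maximum of $\xi_{g'}$ and all costs paid in these ideal processes. It depends only on the noise in the unit, and $R\ge z+1$.

In a regular block, (R4) and (3) show that the end members of $\Pi$ are long. All boundaries of $\Pi$ are hot. By (R2) and $2h<H$, every member of $\Pi$ is long or belongs to an obstacle, and each obstacle has total length at most $h$. In particular, $R$ equals a statistic whose support has at most $h$ points. We will use the following count:

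$$\text{there are at most }10\ell h^2\text{ such statistics, each with density at most }s/\ell\text{ on }[z,\infty).\tag{4}$$

We now return to the run on $y$. It is *tame* on a block if every segment $A$ adjacent to a live boundary in $[\ell,9\ell]$ satisfies one of the following:

- $A$ lies in the block and $|\bar f_A|\le s^{-110}$;
- $A$ is long and $|\bar y_A|\le s^{-110}$.

A live boundary is *narrow* if one of its two segments is not long. Once a boundary ceases to be narrow, it never becomes narrow again.

**Lemma 5.** *Let the run be tame on a regular block. Consider a unit with both spikes in $[2\ell,8\ell]$, with $f$ constant on its cell, and with resistance $R$. Then:*

1. *Some boundary of the unit is erased, while narrow, at cost at least $R-\epsilon$.*
2. *At any stage where all costs exceed $R+\epsilon$, the unit has no narrow boundary.*

*Proof.* By tameness and (R1), each long segment $L$ considered below has $|\bar y_L|\le s^{-90}$. If $J$ is adjacent to $L$ and $|J|\le h$, then

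$$\big|D_y(J,L)-|Z_J|\big|\le\bar zh/H+2\sqrt h\,s^{-90}\le\epsilon.\tag{5}$$

*Spikes.* Consider either spike while it is a singleton. By (3), its boundaries cost at least $(z-z/4)/\sqrt2>z/2$. If one of its neighbours is not long, the far boundary of that neighbour costs at most $0.4z+2\sqrt Hs^{-110}<z/2$. This follows from (3) or (R4), according to the tameness case of the next segment.

Hence, whenever all costs exceed $z/2$, both neighbours are long. By (5), both boundaries of the spike then cost its height up to $\epsilon$. This applies in particular when the spike is first merged. That merge therefore costs more than $z$, and afterwards neither boundary of the spike is narrow.

*The cell.* Let $T$ be the first stage at which all costs are at least $z$. Both spikes are singletons up to $T$, so the merges inside the cell are those of the run on the cell alone. At $T$ the cell is partitioned as $\Pi$.

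From then on, what remains of each obstacle is flanked by long segments. By (5), its true costs are within $\epsilon$ of the ideal ones. If it has at least two segments, its ideal costs have distinct supports, so by (R3) the cheapest true boundary is the cheapest ideal one. If it has one segment, erasing either boundary removes it. Thus each obstacle follows its ideal process, paying the ideal costs up to $\epsilon$.

The run eventually erases every boundary, which proves the first claim. A stage as in the second claim does not precede $T$. If the unit has a narrow boundary there, then its closing spike is a singleton or part of an obstacle remains. In both cases some boundary costs at most $R+\epsilon$, a contradiction. ∎

## Appendix B Chains of merges: proof of Proposition 1

By symmetry, at the price of a factor $4$, we consider sweeps from the left with negative sign. Subtracting a constant, we assume $f_W=0$. Choose $j$ disjoint blocks in $W$.

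Suppose that a sweep occurs, and call the segments between $Q_1$ and $Q_m$ the *chain*. Any two segments are nested or disjoint. So at a live boundary inside $W$, the right segment lies in a tooth, and the left one lies in a tooth or belongs to the chain. Moreover, any $\ell$ consecutive boundaries in $W$ include the end of a tooth.

Let $\Gamma$ be the largest statistic of a block. When a tooth $J\subset(0,5\ell]$ is absorbed, a tooth end in $[6\ell,7\ell)$ is live and costs at most $\Gamma$. The absorption costs at least $\delta\sqrt{|J|/2}-\Gamma$. Therefore

$$\delta\sqrt{|J|/2}\le2\Gamma.\tag{6}$$

**Case I: $\ell\le\sqrt{\log n}$.** Here $\delta\ge(\log n)^{1/4}$, so (6) forces $\Gamma\ge(\log n)^{1/4}/3$ in every block. These events are independent. Each has probability at most $(10\ell)^3e^{-\sqrt{\log n}/18}\le1/j$, and the claim follows.

**Case II: $\ell>\sqrt{\log n}$.** We first show that the run is tame on each regular block. Let $g$ be the first spike after $2\ell$. By (3) and the negative sign of the chain, the first merge of $g$ costs more than $z/2$. At that stage, the two segments to the right of $g$ lie in teeth. By (3), the first of them has at least $s^{240}$ points. Applying (6) to its tooth gives $25\delta\le s^{-110}$, which proves tameness.

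For a regular block $b$, let $R_b$ be the largest resistance among the units between the first spike after $2\ell$ and the first spike after $5\ell$. We claim that

$$R_b\le R_{b'}+2\epsilon\qquad\text{for regular blocks }b<b'.\tag{7}$$

By Lemma 5, a boundary of $b$ is erased at cost at least $R_b-\epsilon>z$. At that stage the chain has not reached $b'$. A tooth end in positions $[4\ell,5\ell)$ of $b'$ is therefore live, with both its segments inside $b'$. It costs more than $z$, so it is narrow by (R2). Lemma 5 then shows that the smallest cost is at most $R_{b'}+\epsilon$, which proves (7).

It remains to bound the probability of (7), which involves only the noise. Put $p=j^{-1/80000}$ and $j'=\lceil j/2\rceil$. Since $\ell\ge j^{1/4}$, Lemma 4 shows that a block is irregular with probability at most $p$. By (4), it is regular with $R_b$ in a given interval of length $2\epsilon$ with probability at most $20h^2s\epsilon\le p$.

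Group consecutive intervals of length $2\epsilon$ into at most $1/p+1\le j'$ bins, each of probability at most $2p$. Along $j'$ regular blocks satisfying (7), the bin indices obey $k_{t+1}\ge k_t-1$. Then $k_t+t$ is nondecreasing in $[1,2j']$, so there are at most $8^{j'}$ possible sequences.

Either $j'$ blocks are irregular or $j'$ blocks are regular. By independence, a sweep has probability at most

$$4\cdot2^j\big(p^{j'}+(16p)^{j'}\big)\le j^{-c_0j}$$

for $j\ge j_0$. ∎

## Appendix C Upper bounds

### C.1 Proof of Theorem 2

Take $j=\lceil C_1\psi(K/\alpha)\rceil$, with $C_1$ large enough that $j\ge j_0$ and $2Kj^{-c_0j}\le\alpha$. Put

$$\Lambda_0=20000\,j\log n,\qquad w_k=\Lambda_0/\kappa_k^2,\qquad \ell_k=\lfloor800\log n/\kappa_k^2\rfloor.$$

Choose $C$ so that $E\ge800^{15}\Lambda_0$. In particular, $\Delta_k\ge100w_k$.

If $\ell_k\ge1$, the interval $W_k=(\tau_k+w_k/2,\tau_k+w_k]$ and its mirror image about the boundary $\tau_k$ have at least $10j\ell_k$ points. With probability at least $1-2\alpha$, the event $\mathcal E$ holds and none of these intervals is swept with its mesh $\ell_k$. We work on this event.

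**Step 1: the run with threshold $\theta_0$.** A segment *bridges* $\tau_k$ if it has more than $w_k$ points on each side of it. Suppose that this part of the run creates a bridging segment, and let $P$ be the first. We drop the index $k$ of the bridged change.

Consider the first segment containing the $\lceil w/2\rceil$ points next to $\tau$ on one side, say the left. It has fewer than $w/2$ points on the right, since otherwise one of its two parts would have qualified earlier. Follow the segments containing it as they absorb right neighbours $J_1,\dots,J_m$, until the right end passes $\tau+w$. Let $Q_r$ be the segment that absorbs $J_r$. All these segments are proper subsets of $P$, so none of them bridges a change.

A segment $Q$ between $Q_1$ and $Q_m$ has at least $w/2$ points left of $\tau$ and at most $w$ right of it. If it extends beyond the left plateau, it does so by at most $w_{k-1}$ points. These shift its mean by at most

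$$\frac{w_{k-1}\kappa_{k-1}}{\tau_k-\tau_{k-1}}=\frac{\kappa\sqrt{w_{k-1}w}}{\tau_k-\tau_{k-1}}\le\frac{\kappa}{100}.$$

Thus $\bar f_Q-f_{\tau+1}$ has a fixed sign and modulus in $[0.32\kappa,1.01\kappa]$. In the same way, $|\bar f_{J_r}-f_{\tau+1}|\le\kappa/99$.

Lemmas 1 and 2 now give $\min(|Q_r|,|J_r|)\le800\log n/\kappa^2$. Since $|Q_r|\ge w/2$, we obtain $1\le|J_r|\le\ell_k$. In particular, all the $J_r$ lie in the right plateau. Finally, $|\bar\xi_Q|\le\theta_0\sqrt{2/w}\le0.03\kappa$. Hence $W_k$ is swept with $\delta=\kappa/4$, a contradiction.

Let $d_k$ be the distance from $\tau_k$ to the nearest live boundary. We have shown that $\kappa_k^2d_k\le\Lambda_0$ when this part of the run ends.

**Step 2: removal of the extra boundaries.** Call the live boundary nearest to each $\tau_k$ *principal*, breaking ties to the left. A principal boundary stays principal until it is erased. We use two facts, valid for $\Lambda\le E$.

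- If all $\kappa_k^2d_k\le\Lambda$, every interval lying between consecutive principal boundaries, or between one and an end of the sequence, has $\beta\le2\Lambda$. Hence all segments have $\beta\le2\Lambda$, and non-principal boundaries have $D_f^2\le2\Lambda$.
- If all segments have $\beta\le\Lambda$, then $\kappa_k^2\min(d_k,\Delta_k)\le2\Lambda$ by Lemma 1. Hence $\kappa_k^2d_k\le2\Lambda$ and $d_k<\Delta_k/2$.

Suppose that all $\kappa_k^2d_k\le\Lambda$, with $\Lambda_0\le\Lambda\le E/800$. A *phase* continues the run while the smallest cost is at most $3\sqrt\Lambda$. Each of its merges adds bias at most $16\Lambda$.

We claim that all segments keep $\beta\le400\Lambda$ during the phase. While this holds, each segment meets at most three plateaus, so the next segment formed meets at most six. By Lemma 2, it is a union of at most $19$ segments from the start of the phase. Its bias is at most $19\cdot2\Lambda+18\cdot16\Lambda\le400\Lambda$, proving the claim. The next phase can therefore use $800\Lambda$.

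We run $15$ phases, starting with $\Lambda_0$. A non-principal boundary costs at most $\sqrt{2\Lambda}+\theta_0\le3\sqrt\Lambda$ at the start of a phase. If it survives the phase, one of its two neighbouring boundaries has been erased. Its neighbours always lie in its own plateau or in the two on either side, which hold at most $14$ other boundaries. So no non-principal boundary remains after $15$ phases.

The resulting stage has exactly $K$ boundaries and $\kappa_k^2d_k\le E$. Every merge so far has squared cost at most $E$. Erasing the $k$-th boundary would create a segment with at least $\Delta_k/2$ points on each side of $\tau_k$. This boundary therefore has $D_f^2\ge\kappa_k^2\Delta_k/4-4E$, which gives $D_y^2>\kappa_k^2\Delta_k/9$. ∎

### C.2 Proof of Theorem 4

Take $j=\lceil C_2\psi(n)\rceil$ with $C_2$ large. By a union bound, with probability at least $1-2/n$, the event $\mathcal E$ holds and, for every $\ell$, no interval of $10j\ell$ points is swept with mesh $\ell$. Put $\Lambda=1000j\log n$. By Lemma 2, the variance term in (2) is at most $27(K+1)\log n$.

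Call a segment *mixed* if $f$ is not constant on it. At most $K$ merges erase a change, and at most $K$ join two mixed segments. Each adds bias at most $36\log n$. The other biased merges form at most $2K$ chains. In each chain, a mixed segment of size $N_0$ and true mean $\mu_0$ absorbs segments of one level $f_L$ on the left and of one level $f_R$ on the right. It suffices to show that a chain adds bias $O(\Lambda)$.

Let the absorbed lengths $u$ (left) and $v$ (right) grow continuously during each merge. Write $\mu$ for the current true mean. The added bias is

$$F=\min_t\big\{N_0(\mu_0-t)^2+u(f_L-t)^2+v(f_R-t)^2\big\},$$

so $\partial_uF=(\mu-f_L)^2$ and $\partial_vF=(\mu-f_R)^2$.

*Claim.* Over a period in which $|\mu-f_R|$ stays in $[\delta,10\delta]$, the length $v$ grows by at most $\Lambda/\delta^2$. The same holds on the left.

Indeed, by Lemma 2, each merge contributes at most $36\log n/\delta^2$ to this growth. If the claim fails, discard the first half of the growth and the incomplete merges at both ends. The remaining teeth have length at most $\ell=\lfloor36\log n/\delta^2\rfloor$ and cover at least $10j\ell$ points. The absorbing segments have at least $\Lambda/(2\delta^2)$ points, so their noise averages have modulus at most $\delta/2$. This is a sweep with parameter $\delta/2$, which was excluded.

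Put $\delta_L=|\mu_0-f_L|$ and $\delta_R=|\mu_0-f_R|$. By symmetry, assume $\delta_L\le\delta_R$.

**Case I: $N_0\delta_L^2\ge100\Lambda$.** While $u\le5\Lambda/\delta_L^2$ and $v\le5\Lambda/\delta_R^2$, we have

$$|\mu-\mu_0|\le(u\delta_L+v\delta_R)/N_0\le\delta_L/10.$$

The claim then gives $u\le4\Lambda/\delta_L^2$ and $v\le4\Lambda/\delta_R^2$. By continuity, these bounds hold throughout. Hence $F\le u\delta_L^2+v\delta_R^2\le8\Lambda$.

**Case II: $N_0\delta_L^2<100\Lambda$.** Put $a=|f_L-f_R|$ and $x=N_0+u$, and let $w$ be the final value of $\min(x,v)$. Replacing $\mu_0$ by $f_L$ and using the triangle inequality gives $F\le200\Lambda+2a^2w$.

Suppose that $a^2w\ge20000\Lambda$, and consider the first moment at which $\max(x,v)\ge w/2$. From then on, replacing $\mu_0$ by $f_L$ changes $\mu$ by $N_0\delta_L/(x+v)\le a/10$. If $x\ge w/2$ at that moment, then $|\mu-f_R|\in[a/5,2a]$ while $v$ grows from $w/2$ to $w$. The claim gives $w/2\le25\Lambda/a^2$, a contradiction. If $v\ge w/2$, the same argument applies on the left. Thus $F=O(\Lambda)$. ∎

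## Appendix D Lower bound: proof of Theorem 3

We use the parameters of Appendix A. Let $j=\lfloor10^{-6}\psi(K)\rfloor$, and take $K_0$ so large that $j\ge10$. Since $K\le n\le s^{40000}$, we have $j=s^{o(1)}$ and

$$(j+1)!\le K^{3\cdot10^{-6}}\le\min\big(K^{1/3},\,s^{1/5}/2\big).\tag{8}$$

Choose $c$ small enough that $\kappa\sqrt{5\ell/j}\le0.005z$.

The blocks $(\tau_k-5\ell,\tau_k+5\ell]$ are disjoint. On $\mathcal E$, the run is tame on each of them, because $\kappa+\theta_0/\sqrt\ell\le s^{-110}$.

**Step 1: an ordered block exists.** Fix a change $\tau$. The units following the first spike after $\tau-\ell$ are independent and identically distributed. To define them all, extend the noise of the block by independent copies.

Form consecutive groups $G_0,\dots,G_j$ of $q=\lfloor2\ell\varrho/(j+1)\rfloor=s^{1+o(1)}$ units each. Let $R_r$ be the largest resistance in $G_r$, and define $z_1$ by $e^{-z_1^2/2}=\sqrt s/\ell$. With probability at least $1-s^{-1/5}$, the following hold.

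1. The block is regular. This is Lemma 4.
2. The first spike is within $\ell/100$ of $\tau-\ell$, and each group has length within $1\%$ of $2\ell/(j+1)$. This follows from Chebyshev's inequality for sums of geometric variables.
3. Every $R_r$ exceeds $z_1+2$. Indeed, each of the $q$ spikes of a group does so independently with probability $s^{-1/2+o(1)}$.
4. The $R_r$ differ pairwise by more than $2\epsilon$. They are statistics with disjoint supports, so by (4) this fails in a regular block with probability $O(h^4s^2\epsilon)$.
5. There are spikes within $\ell s^{-3/4}$ of $\tau$ on both sides. Moreover, $Z_A^2+Z_B^2<z_1^2$ for all intervals $A,B$ of the block meeting within that distance of $\tau$. By Lemma 3, this fails with probability at most $s^{-1/4+o(1)}$.

By exchangeability, $R_1\le R_2\le\dots\le R_j\le R_0$ has probability at least $1/(j+1)!$. Call the block *ordered* if this order and properties 1–5 hold. By (8), this has probability at least $K^{-1/3}/2$.

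By property 2, being ordered depends only on the noise in the block. Hence some block is ordered with probability at least $1-e^{-\sqrt K}$. We fix such a block and work on $\mathcal E$.

**Step 2: the groups are cleared in order.** Lemma 5 applies to every unit of the groups, except possibly the unit containing $\tau$. That unit has resistance below $z_1$ by property 5, so it determines no $R_r$.

For each $r$, there is therefore a stage $T_r$ at which a narrow boundary of a unit attaining $R_r$ is about to be erased at cost at least $R_r-\epsilon$. Property 4 and the second part of Lemma 5 give

$$T_1<T_2<\dots<T_j<T_0.$$

We prove by induction on $r\le j$ that no boundary of $G_1\cup\dots\cup G_{r-1}$ is live at $T_r$. This is trivial for $r=1$. For $r\ge2$, such a boundary must lie in $G_{r-1}$.

Both $G_0$ and $G_r$ still have live boundaries. So the two segments at this boundary lie in the block, and the right one has at most $5\ell/j$ points.

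The boundary is not narrow. For an ordinary unit this follows from Lemma 5. In the unit containing $\tau$, a narrow boundary would cost at most $z_1+\kappa\sqrt H<R_r-\epsilon$.

By (R2), its cost is then at most

$$0.995z+\kappa\sqrt{5\ell/j}\le z<R_r-\epsilon.$$

This contradicts the choice of $T_r$ and completes the induction.

**Step 3: every stage fails.** By property 2, the union $G_1\cup\dots\cup G_{j-1}$ contains $[\tau-\ell/2,\tau+\ell/2]$, and $G_j$ is at distance at least $\ell/2$ from every change. Up to $T_j$, some boundary of $G_j$ is live. From $T_j$ on, no boundary within $\ell/2$ of $\tau$ is live. In both cases the Hausdorff distance is at least $\ell/2$, with the convention that it is infinite when no boundary remains. ∎
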